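# On the Trade-off between Greediness and Randomness in Learning Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-greedy equivalence search algorithm (KES) interpolates between stochastic search ($k=0$) and greedy search ($k=1$) over Bayesian network models. This paper shows that every range of intermediate values of $k$ can be the only one that works. Let $K$ be any finite union of open intervals with distinct endpoints in $(0,1)$. We construct distributions on $n$ binary variables that satisfy the composition property and behave as follows in the large sample limit, for all $k$ at a fixed distance from the endpoints. KES finds the globally optimal model with probability $1-e^{-\Omega(\sqrt n)}$ if $k\in K$, and with probability $e^{-\Omega(\sqrt n)}$ otherwise. The optimum has $O(n)$ parameters, while a fixed positive $k$ outside $K$ leads to exponentially many. We also show that $k$ need not be tuned. If each neighbor is examined independently with probability $k$, then drawing $k$ from one explicit distribution loses at most a factor $\sqrt T\,(5+\ln(1/k))^2$ against any $k>0$. This holds on every database and for every outcome settled within $T$ steps, and the order $\sqrt T$ is optimal.

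## 1 INTRODUCTION

Bayesian networks (BNs) are commonly learned by local search, and the best understood local search is the greedy equivalence search algorithm (GES). With enough data, GES recovers the generative model under the faithfulness assumption (Chickering 2002). Under the weaker composition property it returns an inclusion optimal model (Chickering and Meek 2002). There may be many such local optima, and finding the best one is NP-hard (Chickering et al. 2004).

Nielsen, Kočka and Peña (2003) observed that these guarantees hold for any search that keeps improving the score. Their algorithm KES moves to the best model in a random fraction $k$ of the improving neighbors. It is GES when $k=1$, and it is called stochastic equivalence search (SES) when $k=0$. They gave an example in which GES misses the global optimum, and proved that SES can reach every inclusion optimal model. On real data, $k=0.4$ and $k=0.8$ often did better than both extremes. More recent departures from the greedy rule (Nazaret and Blei 2024, Ejaz and Bareinboim 2025) also keep the asymptotic guarantee of GES and show their advantage in experiments.

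Two questions remain. Can an intermediate degree of greediness succeed where both extremes fail, even when they are restarted many times? And if it can, how should $k$ be chosen? We know of no earlier theorem on either question.

We answer the first by showing that, under composition and in the large sample limit, the set of successful values of $k$ can be essentially any finite union of intervals inside $(0,1)$. Within the set, one run almost surely finds the global optimum. At a fixed distance outside it, $e^{\Omega(\sqrt n)}$ restarts are needed, where $n$ is the number of variables. The proof makes the search measure its own greediness. The directions that KES gives to certain arcs are coin tosses with bias $1/(2-k)$. The score counts the heads, and the count decides which local optimum is reached.

Hence no fixed list of values of $k$ is safe. We answer the second question by drawing $k$ afresh at each restart. When neighbors are sampled independently, this costs a factor $O(\sqrt T)$ in restarts against any fixed $k>0$, for outcomes settled within $T$ steps. No assumption on the data is needed. Our construction shows that no data-independent rule has a smaller order of cost.

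Some of the ideas have precedents elsewhere. Gupta and Roughgarden (2017) build instances on which a deterministic greedy heuristic works only for a narrow range of its parameter. Their parameter changes the ranking of the candidates, whereas $k$ leaves the ranking intact and can only be detected statistically. Random choices of a search parameter are used by Prais and Ribeiro (2000) and Doerr et al. (2017). Our distribution for $k$, and its analysis, adapt the mixtures of universal coding (Krichevsky and Trofimov 1981, Clarke and Barron 1994).

Section 2 fixes the terminology. Section 3 proves that every degree of greediness is needed. Section 4 presents the algorithm without a parameter and proves its optimality. Section 5 concludes.

## 2 BASIC CONCEPTS

Let $V$ be a set of $n$ discrete variables. For an acyclic directed graph (DAG) $G$ over $V$, we write $Pa(Y)$ for the parents of $Y$. The *model* $M(G)$ is the set of distributions that factorize according to $G$. A *v-structure* is a configuration $X\to Z\leftarrow Y$ with $X$ and $Y$ non-adjacent. An arc $X\to Y$ is *covered* if $Pa(Y)=Pa(X)\cup\{X\}$. Two DAGs have the same model iff they have the same adjacencies and v-structures (Verma and Pearl 1990), and iff they are connected by covered arc reversals (Chickering 1995).

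A model is *inclusion optimal* for a distribution $p$ if it contains $p$ and no smaller model does. It is *globally optimal* if it has the fewest parameters among the models containing $p$. The *composition property* says that $X\perp Y|Z$ and $X\perp W|Z$ imply $X\perp YW|Z$.

The *neighbors* of a model are obtained by adding or removing one arc in any DAG that represents it. They form its inclusion boundary. A *move* is a passage to a neighbor with a higher score.

The score is BIC or BDeu, computed from $N$ i.i.d. complete cases from a positive distribution $p$. We use two standard properties (Chickering 2002). With probability tending to one, adding $X\to Y$ raises the score if $X$ and $Y$ are dependent given $Pa(Y)$, and lowers it otherwise. Moreover, the change in score divided by $N$ converges in probability to the conditional mutual information $I(X;Y|Pa(Y))$.

A statement holds *asymptotically* if, for fixed $p$, it holds on a set of databases whose probability tends to one as $N\to\infty$. Probabilities inside such a statement refer to the random choices of the algorithm.

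**Theorem 1** *(Chickering and Meek 2002, Corollary 5; Nielsen et al. 2003, Theorem 4) If $p$ satisfies the composition property, then asymptotically every model from which there is no move is inclusion optimal.*

KES starts from the empty graph. At each step it samples some of the available moves and makes the best one sampled. It stops when there is no move. Suppose that $\beta$ moves are available, and give them *ranks* $1,\dots,\beta$ by decreasing score, with ties broken in a fixed way. We consider two ways of sampling, and write $\pi(\rho)$ for the probability that the move made has rank $\rho$.

* *Fixed-size sampling* takes a uniform subset of size $\sigma=\max(1,\lfloor k\beta\rfloor)$, as in the formal description of Nielsen et al. Then $\pi(\rho)=\binom{\beta-\rho}{\sigma-1}/\binom{\beta}{\sigma}$.
* *Independent sampling* takes each move with probability $k$ and retries if none is taken. It idealizes their implementation, which sees a fraction $k$ of the neighbors on average. With $q=1-k$ we have $\pi(\rho)=q^{\rho-1}/(1+q+\dots+q^{\beta-1})$, and this formula also defines the case $k=0$.

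Both give SES at $k=0$ and GES at $k=1$. Our results hold for both unless one is named. When $\rho<\beta$ and $\pi(\rho)>0$,

$$\frac{\pi(\rho+1)}{\pi(\rho)}=1-\tilde k,\qquad \tilde k=\begin{cases}(\sigma-1)/(\beta-\rho)&\text{(fixed-size)},\\ k&\text{(independent)}.\end{cases}\tag{1}$$

In particular, $\pi$ is non-increasing. Since $\sigma\ge k\beta/2$, we also have in both cases

$$\Pr(\text{rank}=\rho\mid\text{rank}\ge\rho)\ \ge\ k/2.\tag{2}$$

A distribution is *faithful* to an undirected graph $U$ if its conditional independencies are exactly the separations in $U$. It then satisfies composition. A *triangulation* of $U$ is a chordal graph on the same nodes that contains $U$. The following fact is well known (see Koller and Friedman 2009, Section 4.5).

**Lemma 1** *If $p$ is faithful to $U$, its inclusion optimal models are the models of the minimal triangulations of $U$. For binary variables, the number of parameters of such a model is the number of nonempty complete sets of the triangulation.*

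**Proof:** Fix a topological order of a DAG $G$. Let $F(Y)$ be the set of predecessors of $Y$ joined to $Y$ by a path of $U$ whose inner nodes all come after $Y$. Then $p\in M(G)$ iff $F(Y)\subseteq Pa(Y)$ for all $Y$, and inclusion optimality forces equality. Two members of $F(Y)$ are joined through $Y$ and later nodes, so one is a parent of the other. Thus $G$ has no v-structures.

The models of such DAGs are those of the chordal graphs (Lauritzen 1996), and they are ordered by inclusion of the graphs. This gives the first claim. Counting complete sets by their last node gives $\sum_Y2^{|Pa(Y)|}$, which is the number of parameters. □

## 3 EVERY DEGREE OF GREEDINESS IS NEEDED

In this section all variables take the values $\pm1$. We first show how to prescribe the ranking of moves and how to make a decision irreversible. We then build the distributions and state the results.

### 3.1 GAINS AND LOCKS

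Let $U$ be an undirected graph. Give each complete set $S$ of two or three nodes a *weight* $w(S)$ that is a nonnegative multiple of $1/2$. All other sets have weight zero. The *gain* of adding $X\to Y$ to a DAG is

$$w(XY)+\sum_{Z\in Pa(Y)}w(XYZ),$$

and the sum over $Z$ is its *bonus*. A move that removes an arc has gain zero. The gain of an addition is the change in a linear function of the characteristic imset of Hemmecke et al. (2012).

**Lemma 2** *There is a positive distribution $p$, faithful to $U$, for which the following hold asymptotically.*

*(a) Adding $X\to Y$ is a move iff $Pa(Y)$ does not separate $X$ from $Y$ in $U$. Removing $X\to Y$ is a move iff $Pa(Y)\setminus\{X\}$ separates them.*

*(b) Of two moves from the same model, the one with the larger gain has the better rank.*

**Proof:** Let $\chi_S$ be the product of the variables in $S$. Consider the distributions proportional to $\exp(\sum_S\alpha_S\chi_S)$, where $S$ ranges over the complete sets of $U$. They satisfy every independence given by separation in $U$.

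The faithful ones are dense, by the usual genericity argument. Suppose that a set $Z$ does not separate $X$ from $Y$. The covariance of $X$ and $Y$ given a fixed value of $Z$ is analytic in $\alpha$. It is nonzero when $\alpha$ is the indicator of the edges of a path from $X$ to $Y$ that avoids $Z$. Its zero set is therefore nowhere dense, and there are finitely many such sets.

Now take $\alpha_S=\theta\sqrt{2w(S)}$. The marginal on $W\subseteq V$ is $2^{-|W|}(1+f)$, where $f=\sum_{S\subseteq W}\alpha_S\chi_S+O(\theta^2)$ has mean zero under the uniform distribution. The $\chi_S$ are orthonormal, so the entropy of $W$ is

$$|W|\ln2-\theta^2\sum_{S\subseteq W}w(S)+O(\theta^3).$$

Hence $I(X;Y|Pa(Y))/\theta^2$ tends to the gain as $\theta\to0$. Fix $\theta$ so that all these errors are below $1/8$. Perturb $\alpha$ to obtain faithfulness while keeping this bound.

Part (a) follows from faithfulness. Asymptotically, the score change of every move, divided by $N\theta^2$, is at distance less than $1/4$ from its gain. This proves (b). □

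By (a), the ends of an edge of $U$ can always be joined by a move, and once joined they stay adjacent. No move joins different components of $U$.

Call two non-adjacent nodes $X,Y$ of a model *locked* by a set $S$ if three conditions hold: $S$ separates them in $U$, every $Z\in S$ is adjacent to both of them in $U$ and in the model, and no $Z\in S$ forms a v-structure $X\to Z\leftarrow Y$.

**Lemma 3** *Under Lemma 2(a), a locked pair is still locked after any move.*

**Proof:** Let the move be applied to the DAG $G$. Every set that d-separates $X$ from $Y$ in $G$ contains $S$, because each $Z\in S$ is a non-collider on the path $X,Z,Y$. If $X\to Y$ can be added without creating a cycle, then $Pa(Y)$ is such a set. It therefore separates $X$ from $Y$ in $U$, and the addition is not a move. The same holds for $Y\to X$.

So $X$ and $Y$ stay non-adjacent. The arcs joining them to $S$ cannot be removed, and the move does not change their directions in $G$. □

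### 3.2 THE SWITCH

Let $J$ be even, let $0<\kappa_1<\dots<\kappa_J<1$, and put $K=(\kappa_1,\kappa_2)\cup\dots\cup(\kappa_{J-1},\kappa_J)$. Fix integers $m\ge1$ and $r\ge2$, and put $t_j=\lfloor m/(2-\kappa_j)\rfloor$.

The *switch* is the following undirected graph. Join every node of $A=\{a,b,b'\}$ to every node of $C=\{c,c',d_1,\dots,d_r\}$, and add the edges $bb'$ and $cc'$. Write $o_j=b$ for odd $j$ and $o_j=c$ for even $j$, with $o_j'=b'$ or $c'$ accordingly. Then add, in this order:

* nodes $b''$, $c''$ and $h_1,\dots,h_J$, each joined to $b,b',c,c'$;
* for each $j$, a node $h_j'$ joined to $h_j$ and $o_j$, and a node $h_j''$ joined to $h_j$ and $h_j'$;
* for each $j$, nodes $x_{j1},\dots,x_{jm}$, each joined to $h_j,h_j',o_j$.

**Lemma 4** *The switch has exactly two minimal triangulations. The* small *one completes $A$ and has no complete set of more than five nodes. The* large *one completes $C$. Its model has at least $2^r$ parameters, and more than the model of the small one.*

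**Proof:** A non-adjacent pair in $A$ and a non-adjacent pair in $C$ form a chordless four-cycle. So every triangulation completes $A$ or $C$. Either completion makes the graph on $A\cup C$ chordal. Each later node is joined to a complete set of at most four nodes, which preserves chordality. Completing $A$ creates $3(r+4)$ new complete sets, each of at most five nodes. Completing $C$ creates $5(2^{r+2}-r-4)$, which is larger for $r\ge2$. □

Table 1 gives the nonzero weights. There, $v$ ranges over $b,c,h_1,\dots,h_J$, and $\Omega$ is an integer greater than $2(J+1)m+2$ plus the total weight of all triples. Thus the weights of the pairs determine the order of the rounds, and the triples only influence the directions of the arcs.

Table 1: Weights in the switch.

| Round | Pairs | Weight of each pair | Triples (weight) |
|---|---|---|---|
| 1 | $vv'$ | $7\Omega$ | |
| 2 | $vv''$ | $6\Omega$ | $vv'v''$ (1) |
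| 3 | $ac,\ b'c,\ c'b,\ d_ib$ | $5\Omega$ | $acc',\ b'cc',\ c'bb',\ d_ibb'$ (1 each) |
| 4 | $x_{ji}h_j$ | $4\Omega+2(jm+i)$ | $x_{ji}h_jh_j'$ (1) |
| 5 | $h_jo_j$ | $3\Omega$ | $x_{ji}h_jo_j$ (2), $h_j'h_jo_j$ ($2m-2t_j$), $h_jo_jo_j'$ ($2m+1$) |
| 6 | $bc$ | $2\Omega$ | $h_jbc$ (2), $b''bc$ (1) |
| 7 | $ac',\ ad_i,\ b'd_1$ | $\Omega$ | |

KES does not always make the best move, so we separate wanted moves from unwanted ones by many harmless moves. Fix integers $\ell\ge1$ and $D\ge2$. A *buffer at level $\lambda$* consists of $(8+D)\ell$ isolated edges on new nodes, each of weight $\lambda$. The graph $U$ is the switch together with one buffer at each of the levels

$$7\Omega-\tfrac12,\quad 6\Omega+\tfrac12,\quad 5\Omega+\tfrac12,\quad 4\Omega-\tfrac12,\quad 3\Omega+2m+\tfrac32,\quad 3\Omega+2m+\tfrac12,$$

$$2\Omega+i+\tfrac12\ \ (0\le i\le J),\qquad \Omega-\tfrac12.$$

By Lemma 4, $U$ has at most $4n$ edges. From now on we assume the conclusions of Theorem 1 and Lemma 2.

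We follow a run through eight *phases*. Each phase has a level and a set of pairs from the round with the same number, and it ends when these pairs are adjacent. The run is *orderly* if, until the last phase ends, every move inside the switch has a gain above the level of the current phase. The description below assumes that the run has been orderly so far. Pairs of later rounds and pairs absent from Table 1 have gains below the current level, so only the current round needs to be examined.

*Phase 1, level $7\Omega-\frac12$.* The disjoint pairs $vv'$ are joined.

*Phase 2, level $6\Omega+\frac12$.* The only addition on $vv''$ with a positive bonus is $v''\to v$, made in a DAG containing $v'\to v$. Such a DAG exists, so the phase builds the v-structures $v'\to v\leftarrow v''$.

During the remaining phases $v''$ is adjacent only to $v$. Hence every arc into $v$ belongs to a v-structure and keeps its direction. Until phase 6 ends, the only other arcs of the switch will be of the form $h_j\to x_{ji}$, and these are not covered. So in phases 3 to 6 the model of the switch has a single DAG.

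*Phase 3, level $5\Omega+\frac12$.* The nodes $a,b',c',d_i$ have no parents, so arcs into them have bonus 0. The arcs $a\to c$, $b'\to c$, $c'\to b$ and $d_i\to b$ have bonus 1, and they are added.

*Phase 4, level $4\Omega-\frac12$.* Each pair admits two moves, $x_{ji}\to h_j$ with bonus 1 and $h_j\to x_{ji}$ with bonus 0. Both are above the level. Let $s_j$ be the number of nodes $x_{ji}$ that become parents of $h_j$.

*Phases 5a and 5b, levels $3\Omega+2m+\frac32$ and $3\Omega+2m+\frac12$.* The arc $o_j\to h_j$ has bonus $2m+2(s_j-t_j)$, and $h_j\to o_j$ has bonus $2m+1$. Neither creates a cycle, since $h_j$ and $o_j$ are not yet connected. Phase 5a consists of the pairs with $s_j>t_j$ and adds $o_j\to h_j$. Phase 5b consists of the other pairs and adds $h_j\to o_j$.

*Phase 6.* The arc $b\to c$ has bonus $2\,|\{j:h_j\to c\}|$, and $c\to b$ has bonus $2\,|\{j:h_j\to b\}|+1$. Neither creates a cycle, since all proper descendants of $b$ and $c$ are nodes $h_j$ or $x_{ji}$. The two gains differ. The level is the larger gain minus $\frac12$, which is one of the buffer levels. So the arc with the larger gain is added.

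*Phase 7, level $\Omega-\frac12$.* The pairs of round 7 are joined in any direction.

Note that the levels decrease from phase to phase. Note also that each pair of a phase admits a move above the level, from the start of the phase until the pair is joined.

**Lemma 5** *Consider an orderly run. If phase 6 adds $b\to c$, then every continuation after phase 7 ends in the small triangulation of the switch. If it adds $c\to b$, then every continuation ends in the large one.*

**Proof:** In the first case, after phase 7 every node of $A$ is a parent of $c$ and is adjacent to $d_1$. The set $A$ is the neighborhood of $d_1$ in $U$. So $A$ locks the pair $c,d_1$, and $C$ is never completed.

In the second case, every node of $C$ is a parent of $b$ and is adjacent to $a$. The set $C$ is the neighborhood of $a$ in $U$. So $C$ locks the pair $a,b$, and $A$ is never completed. Theorem 1 and Lemmas 1 and 4 finish the proof. □

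Say that a pair of Table 1 is *passed over* at a step if it is not yet joined and the move made has a worse rank than the best addition on that pair. A run is *regular* if none of its first $4n$ moves has rank greater than $\ell$, and no pair is passed over $\ell$ times.

**Lemma 6** *A run is regular with probability at least $1-8ne^{-k\ell/2}$. A regular run is orderly and completes all phases within $4n$ steps.*

**Proof:** By (2), a given step has rank greater than $\ell$ with probability at most $(1-k/2)^\ell$. Next fix a pair. Whenever the move made is no better than the best addition on this pair, it is that addition with conditional probability at least $k/2$, and the pair is then joined for good. So the pair is passed over $\ell$ times with probability at most $(1-k/2)^\ell$. A union bound over $4n$ steps and at most $4n$ pairs gives the first claim.

For the second claim we show by induction that, until the phases end, every move has gain at least the current level. Suppose that this has held so far, and let $\lambda$ be the current level. Every earlier move had gain at least $\Omega-\frac12$, so it joined the ends of an edge of $U$. Some edge is still missing, so the present step is among the first $4n$.

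Consider the earlier moves made in the buffer at level $\lambda$. Within any one phase, each of them passed over the pair of that phase that has waited longest. So there were fewer than $\ell$ of them per phase, and at least $D\ell$ moves of this buffer are still available. Every move with gain below $\lambda$ therefore has rank greater than $\ell$, and it is not made. □

The induction is valid up to the first step at which regularity fails. In particular, until then at least $D\ell$ moves are available at each step of the phases.

**Lemma 7** *Let $k\in(0,1]$ differ from all $\kappa_j$. Put $\Delta_j=|k-\kappa_j|$ for independent sampling and $\Delta_j=\max(0,|k-\kappa_j|-2/D)$ for fixed-size sampling. With probability at least*

$$1-8ne^{-k\ell/2}-\sum_{j=1}^Je^{-m\Delta_j^2/8},$$

*KES reaches within $4n$ steps a model from which every continuation ends in the small triangulation if $k\in K$, and in the large one if $k\notin K$.*

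**Proof:** In phase 4, the two moves on a pair $x_{ji}h_j$ have gains $g+1$ and $g$, where $g=4\Omega+2(jm+i)$. No other move has a gain in $[g,g+1]$. So they have consecutive ranks $\rho$ and $\rho+1$.

Fix $j$. Call a step of phase 4 a *toss* if regularity has not failed before it and it joins a pair $x_{ji}h_j$ with $\rho\le\ell$. By (1), given the past and the pair that is joined, the arc is $x_{ji}\to h_j$ with probability $1/(2-\tilde k)$. Call this outcome heads.

For independent sampling, $\tilde k=k$. For fixed-size sampling we have $k\beta-2\le\sigma-1\le k\beta$, $\beta\ge D\ell$ and $\rho\le\ell$, which give $|\tilde k-k|\le2/D$.

If fewer than $m$ tosses occur, complete the sequence with independent tosses of bias $1/(2-k)$. In a regular run the number of heads is $s_j$. The function $1/(2-k)$ has derivative at least $1/4$ on $[0,1]$. So if $\Delta_j>0$, every conditional probability of heads differs from $1/(2-\kappa_j)$ by at least $\Delta_j/4$, in the direction of $k-\kappa_j$. Compare with a binomial variable and apply the inequality of Hoeffding (1963). Except with probability $e^{-m\Delta_j^2/8}$, the number of heads exceeds $t_j$ iff $k>\kappa_j$.

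Suppose that the run is regular and that this equivalence holds for every $j$. Then $h_j\to o_j$ is added exactly when $\kappa_j>k$. These indices form a final segment of $1,\dots,J$. Phase 6 adds $b\to c$ iff the segment has more even than odd members. Since $J$ is even, this happens iff $k\in K$. Lemmas 5 and 6 complete the proof. □

### 3.3 RESULTS

Fix a set $K$ as above and a number $\delta>0$. Call $k$ *clear* if its distance from every endpoint $\kappa_j$ is at least $\delta$. The constants $\gamma>0$ in the next two theorems depend only on $K$ and $\delta$.

**Theorem 2** *For all large $n$ there is a positive distribution on $n$ binary variables, faithful to an undirected graph, with exactly two inclusion optimal models. One has at most $16n$ parameters and the other has at least $2^{\gamma n}$. Asymptotically, for every clear $k\in(0,1]$, with probability at least $1-9ne^{-\gamma kn}$, KES returns the first model if $k\in K$ and the second if $k\notin K$.*

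**Proof:** Take $r=\ell=m$ and $D=\max(2,\lceil4/\delta\rceil)$, so that $\Delta_j\ge\delta/2$ for clear $k$. The graph has $\Theta(m)$ nodes. Choose $m$ as large as possible and add isolated nodes to reach $n$. Apply Lemmas 1, 2, 4 and 7. □

Theorem 2 covers GES, but it says nothing about SES or about values of $k$ of order $1/n$. We exclude these with many small traps, in the manner of Example 2 of Nielsen et al. (2003). Their traps catch greedy search, while ours catch random search.

**Theorem 3** *For all large $n$ there is a positive distribution on $n$ binary variables, faithful to an undirected graph, whose unique globally optimal model has at most four parents per node. Asymptotically, for every clear $k\in[0,1]$:*

*(a) if $k\in K$, KES returns the globally optimal model with probability at least $1-e^{-\gamma\sqrt n}$;*

*(b) if $k\notin K$, KES returns it with probability at most $e^{-\gamma\sqrt n}$;*

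*(c) if $k\notin K$ and $k\ge n^{-1/2}$, KES returns a model with at least $2^{\gamma n}$ parameters with probability at least $1-e^{-\gamma\sqrt n}$.*

**Proof:** A *trap* is a switch with $J=0$ and $r=2$ in which the triple $b''bc$ is replaced by $c''bc$. It has nine nodes, and Table 1 lists 14 of its pairs.

Take the switch and buffers of Theorem 2, and add $\nu=\lceil\sqrt m\rceil$ disjoint traps. The traps share one further set of buffers, built with $\ell=\nu$. Choose $\Omega$ using the total weight of the triples of the whole graph. Raise the weights of the listed pairs of the traps, and the levels of their buffers, by $7\Omega$. Again choose $m=\Theta(n)$ and add isolated nodes. By Lemmas 1 and 4, the unique globally optimal model uses the small triangulation in the main switch and in every trap.

The graph still has at most $4n$ edges, and every move with gain at least $\Omega-\frac12$ still joins the ends of an edge. Each new move has gain below $\Omega$ or at least $8\Omega-\frac12$, so it does not disturb the ranks of the two moves in a toss. Hence Lemmas 5 to 7 remain valid for the main switch.

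Lemmas 5 and 6 also apply to the traps taken together, with $\ell=\nu$ and the same proofs. Each phase now consists of the corresponding pairs of all traps. Phases 4, 5a and 5b are empty. In phase 6, $b\to c$ has bonus 1 and $c\to b$ has bonus 0. So all traps end in their small triangulations, except with probability $8ne^{-k\nu/2}$. Together with Lemma 7, this proves (a) and (c).

Let $B_0$ be the number of models on nine nodes. At any time, the traps and their buffers offer at most $R=\nu B_0+8(8+D)\nu$ moves, and $R=O(\sqrt n)$. For $k\ge1/(4R)$, part (b) follows from Lemma 7.

Now let $k<1/(4R)$. We claim that $\pi(\rho)\ge\pi(1)/2$ for all available ranks $\rho\le R$. For fixed-size sampling with $\beta\le4R$, we have $\sigma=1$ and $\pi$ is uniform. In all other cases, (1) holds with $\tilde k\le4k/3$ at these ranks, and $(1-4k/3)^R\ge1/2$.

An addition on a listed pair of a trap outranks all moves in the main switch and its buffers, so its rank is at most $R$. Given the past, and given that the next move is made in a particular trap, any specified addition of this kind in that trap has probability at least $\eta=1/(2B_0)$.

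Fix a script of 14 moves for a trap, which follows the phases but adds $c\to b$ in phase 6. As in Lemma 5, a trap that follows the script locks $a,b$ and ends in its large triangulation.

Give each trap 14 independent bits, each equal to one with probability $\eta$. Generate every step of KES by first choosing the component of $U$ in which the move is made. If it is a trap that has made exactly the first $i-1<14$ moves of its script, consult its $i$th bit. Make the scripted move if the bit is one, and otherwise draw from the remaining probability mass. This gives the correct law of the run, because a bit is independent of the past until it is consulted.

KES does not stop while a trap has a move, so a trap whose bits are all one completes its script. The probability of returning the global optimum is therefore at most $(1-\eta^{14})^\nu=e^{-\Omega(\sqrt n)}$. □

**Example 1** *Nielsen et al. (2003) try $k=0$, $0.005$, $0.02$, $0.1$, $0.4$, $0.8$ and $1$. Take $K=(0.35,0.45)$ and $\delta=0.05$. One run with $k=0.4$ almost surely finds the global optimum, while each of the other six values needs at least $e^{\Omega(\sqrt n)}$ restarts. With $K=(0.55,0.65)$, all seven values fail and $k=0.6$ succeeds.*

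For a fixed distribution faithful to a DAG, all values of $k$ are asymptotically correct. At any given large sample size, however, the trade-off reappears.

**Corollary 1** *Let the DAG $G$ represent the globally optimal model in Theorem 3, and let $\varepsilon>0$. For every large $N$ there is a distribution $p_N$ faithful to $G$ such that (a), (b) and (c) hold for a sample of size $N$ from $p_N$ with probability at least $1-\varepsilon$. The model sought is then the generative model.*

**Proof:** Let $p$ be the distribution of Theorem 3. For large $N$, a sample from $p$ has the required properties with probability at least $1-\varepsilon/2$. By the density argument in Lemma 2, some $p_N$ within total variation distance $\varepsilon/(2N)$ of $p$ is faithful to the chordal skeleton of $G$, and hence to $G$. The laws of the two samples are within $\varepsilon/2$ of each other. □

## 4 RKES ALGORITHM

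By Theorem 3, every fixed finite list of values of $k$ fails on some instances that another value solves in one run. The randomized $k$-greedy equivalence search algorithm (RKES) avoids this by drawing a new value at each restart:

```
RKES
draw z uniformly from (0,1)
u = z/(1-z)
k = 1/cosh(u)^2
return KES(k), run with independent sampling
```

The variable $u$ has density $(1+u)^{-2}$ on $(0,\infty)$. The change of variable is chosen so that one step of KES carries bounded Fisher information about $u$.

A *path* is a sequence of moves that starts from the empty graph. Write $P_k(\omega)$ and $P_{\rm R}(\omega)$ for the probabilities that KES and RKES begin with the path $\omega$. The next theorem holds for every database and every score.

**Theorem 4** *With independent sampling, every path $\omega$ of $T\ge1$ moves and every $k\in(0,1]$ satisfy*

$$P_{\rm R}(\omega)\ \ge\ \frac{P_k(\omega)}{\sqrt T\,\big(5+\ln(1/k)\big)^2}.$$

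*If at most $\beta$ moves are available at each step of $\omega$, then $P_{\rm R}(\omega)\ge P_k(\omega)/\big(e\sqrt T\,(5+\ln(\beta T))^2\big)$ for every $k\in[0,1]$.*

**Proof:** Suppose that the $t$th move has rank $\rho_t$ among $\beta_t$ moves. Put $E=\sum_t(\rho_t-1)$ and $Z_t=1+q+\dots+q^{\beta_t-1}$. With $q=\tanh^2u$, the probability of the path is $P(u)=q^E/\prod_tZ_t$.

Let $\mu_t(u)$ and $v_t(u)$ be the mean and variance of the distribution $q^i/Z_t$ on $\{0,\dots,\beta_t-1\}$. Write $\phi(u)=\sinh u\cosh u$. Differentiating $\ln Z_t$ twice with respect to $\ln q$ gives

$$v_t=\frac{q}{(1-q)^2}-\frac{\beta_t^2q^{\beta_t}}{(1-q^{\beta_t})^2}\ \le\ \frac q{(1-q)^2}=\phi(u)^2.$$

Since $d\ln q/du=2/\phi(u)$, for $u>0$ we have

$$(\ln P)'(u)=\frac{2}{\phi(u)}\Big(E-\sum_t\mu_t(u)\Big),\qquad \mu_t'(u)=\frac{2v_t(u)}{\phi(u)}\le2\phi(u).$$

Let $u_0$ correspond to $k$, and assume $P(u_0)>0$. Let $u^*$ maximize $P$ on $[0,u_0]$. Then $E\ge\sum_t\mu_t(u^*)$. For $u^*>0$ this holds because the derivative at $u^*$ is nonnegative, and for $u^*=0$ because all the means vanish.

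As $\phi$ is increasing, for $u>u^*$ we get $E-\sum_t\mu_t(u)\ge-2T\phi(u)(u-u^*)$. Thus $(\ln P)'(u)\ge-4T(u-u^*)$, and

$$P(u)\ \ge\ P(u_0)\,e^{-2T(u-u^*)^2}.$$

Integrate over the interval from $u^*$ to $u^*+1/(2\sqrt T)$, on which the density of $u$ is at least $(u_0+3/2)^{-2}$. This gives

$$P_{\rm R}(\omega)\ \ge\ \frac{P(u_0)}{2\sqrt{eT}\,(u_0+3/2)^2}.$$

The first claim follows from $u_0\le\ln(2\cosh u_0)=\ln2+\frac12\ln(1/k)$.

For the second claim, put $k_1=1/(\beta T)$. Values $k\ge k_1$ are covered by the first claim. For $k<k_1$, every $Z_t$ is at least its value at $k_1$, so $P_{k_1}(\omega)\ge(1-k_1)^EP_k(\omega)$. Since $E\le\beta T-1$, this is at least $P_k(\omega)/e$. □

The bound can be summed over paths. It therefore applies to every event determined by the first $T$ steps, such as reaching a given score. On the distributions of Theorem 3, whenever $K$ contains a clear value, RKES finds the global optimum within $O(\sqrt n)$ expected restarts without knowing $K$. The next theorem shows that the order $\sqrt T$ cannot be improved.

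**Theorem 5** *Assume independent sampling. There is $\gamma>0$ such that, for all large $n$, some family of at least $\gamma\sqrt n$ distributions on $n$ binary variables, each faithful to an undirected graph, asymptotically satisfies the following.*

*(a) For each member there is $k\in[1/4,3/4]$ such that, with probability at least $0.9$, KES reaches within $4n$ steps a model from which every continuation ends in the global optimum.*

*(b) For each $k\in[0,1]$, the probabilities that KES returns the global optimum sum to at most 5 over the family.*

*Consequently, any rule that draws $k$ independently of the data succeeds with probability at most $5/(\gamma\sqrt n)$ on some member.*

**Proof:** Place $\lfloor\sqrt m/40\rfloor$ consecutive open intervals of length $20/\sqrt m$ in $[1/4,3/4]$. For each of them, use the construction of Theorem 3 with this interval as $K$ and with $D=2$. Independent sampling needs no larger $D$, so $n=\Theta(m)$ with absolute constants.

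For (a), let $k$ be the midpoint of the interval. By Lemma 7 and the analysis of the traps, the probability of failure is at most $2e^{-100/8}+e^{-\Omega(\sqrt n)}$.

For (b), suppose that $k$ is at distance $\Delta>0$ from the interval of a member. Lemma 7 for $k\ge1/(4R)$, and the traps for smaller $k$, bound the probability of success by $2e^{-m\Delta^2/8}+e^{-\Omega(\sqrt n)}$. At most three intervals are at distance less than $20/\sqrt m$ from $k$. On either side, the $i$th of the remaining intervals is at distance at least $20i/\sqrt m$. The sum is therefore at most $3+4\sum_{i\ge1}e^{-50i^2}+o(1)\le5$.

Averaging (b) over $k$ gives the last claim. □

With fixed-size sampling, rounding makes $P_k(\omega)$ discontinuous in $k$. The cost of not knowing $k$ is still polynomial, although our bound is weaker.

**Theorem 6** *Assume fixed-size sampling. Draw $j\ge1$ with probability $1/(j(j+1))$, draw $i$ uniformly from $\{1,\dots,j\}$, and run KES with parameter $i/j$. For every $k\in(0,1]$, this procedure follows any path $\omega$ of $T\ge1$ moves with probability at least $P_k(\omega)/(4L^3)$, where $L=\lceil4T/k\rceil$.*

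**Proof:** The probability $\pi(\rho)$ is $\sigma/\beta$ times the probability that $\sigma-1$ further random moves avoid the $\rho-1$ best ones. So $\pi(\rho)/\sigma$ does not increase with $\sigma$.

Let $k'$ be the largest fraction not exceeding $k$ with denominator at most $L$. It is positive, and it is drawn with probability at least $1/(2L^3)$. Let $\sigma'\le\sigma$ be the subset sizes given by $k'$ and $k$. If $\beta\le L$, then $\sigma'=\sigma$. If $\beta>L$, then $\sigma'\ge k\beta-2\beta/L\ge\sigma(1-1/(2T))$. Hence $P_{k'}(\omega)\ge(1-1/(2T))^TP_k(\omega)\ge P_k(\omega)/2$. □

## 5 CONCLUSIONS

The trade-off between greediness and randomness that Nielsen et al. (2003) found in experiments can be proved, and it can be extreme. Under composition and in the large sample limit, any interval of intermediate values of $k$ can succeed in one run while all values at a fixed distance from it need $e^{\Omega(\sqrt n)}$ restarts. The successful values need not even form a single interval. Nevertheless, the user does not have to choose $k$. With independent sampling, RKES matches every fixed $k>0$ on every database up to a factor $O(\sqrt T)$ for outcomes settled within $T$ steps, and no data-independent rule achieves a smaller order.

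The separations have limits. The distributions are built for the purpose, and we give no bound on the sample size they need. The distribution in Corollary 1 depends on the sample size and has very weak arcs. For SES we prove that the optimum is missed, but not that the model returned is exponentially larger. It remains open whether the same separations occur at sample sizes polynomial in $n$, and what the exact cost of not knowing $k$ is under fixed-size sampling.
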